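# EXACT CONIC REFORMULATION OF DISTRIBUTIONALLY ROBUST MULTI-STAGE LINEAR PROGRAMS: A DICHOTOMY AND THE UNIVERSALITY OF THREE STAGES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distributionally robust linear programs with three or more stages are usually put into conic form by imposing an affine decision rule. We determine when a conic form exists without any decision rule. We consider the nested model with fixed, relatively complete recourse and compactly supported, semidefinite representable moment ambiguity sets. The noise enters the right-hand sides and the coefficients of the first decision. Fix a type of ambiguity set for each stage, and allow any number of random blocks of that type. We prove that all such problems have exact semidefinite reformulations of finite size if and only if there is a stage before which the worst-case atoms, and after which the worst-case probabilities, can be confined to finite sets. Otherwise seven blocks suffice for a counterexample. This happens at three stages for every nondegenerate mean–variance set on an interval. We also show that three stages are universal: for two explicit second-order cone types of ambiguity, the three-stage recourse functions on a polytope are exactly the Lipschitz convex semialgebraic functions.

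**Keywords:** *stochastic programming, distributional robustness, conic optimization, semidefinite representability*

**Mathematics Subject Classification:** *90C15; 90C22; 14P10*

## 1 Introduction

A main attraction of distributionally robust optimization is that duality often turns a worst-case expectation into a finite conic program. For linear programs with one or two stages this is well understood. This paper asks how far it extends to more stages.

The model is as follows. Decisions and observations alternate in the order $x_1,\tilde z_1,x_2,\dots,\tilde z_{T-1},x_T$. The first decision lies in a polyhedron $\mathcal X_1$. For $k\ge2$, the decision $x_k$ lies in

$$\mathcal X_k=\Big\{x_k\ge0:\ A_k(z_{<k})x_1+\sum_{i=2}^kB_{ki}x_i=b_k(z_{<k})\Big\},$$

where $A_k$ and $b_k$ are affine in $z_{<k}=(z_1,\dots,z_{k-1})$ and the $B_{ki}$ are constant. The distribution of $\tilde z_k$ belongs to an ambiguity set $\mathcal P_k$ that does not depend on the past. Starting from $W_T=0$, define

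$$\begin{aligned}V_k(x_{<k},z_{<k})&=\inf_{x_k\in\mathcal X_k}\big\{c_k^\top x_k+W_k(x_{\le k},z_{<k})\big\},\\ W_{k-1}(x_{<k},z_{<k-1})&=\sup_{\mathbb P\in\mathcal P_{k-1}}\mathbb E_{\mathbb P}\,V_k(x_{<k},z_{<k-1},\tilde z_{k-1}).\end{aligned}\tag{1.1}$$

We call $Q=W_1$ the *recourse function*. The problem is

$$\min_{x_1\in\mathcal X_1}\ c_1^\top x_1+Q(x_1).\tag{1.2}$$

See [13, 18] for background on this nested formulation.

For $T=3$, this is the model of Li, Sun, Teo, Yu and Zhang [9]. They use the ambiguity sets of Wiesemann, Kuhn and Sim [17] and derive a conic program by requiring $x_2$ and $x_3$ to be affine in the noise. For $T=2$ no such restriction is needed, because enumerating the dual vertices of the recourse problem gives an exact, possibly large, conic program [2, 17]. Exact copositive programs are also known for two-stage Wasserstein models [6]. For more stages, exact results rely on special structure, such as a worst-case distribution that does not depend on the decisions [1] or the optimality of affine policies [10]. On the other hand, Scheiderer [15] found convex semialgebraic sets with no semidefinite representation, and further examples appear in [4, 5]. To our knowledge, it has not been determined which ambiguity sets make (1.2) exactly conic.

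This paper makes two contributions.

First, we classify the semidefinite representable ambiguity sets in the format of [9], when any number of random blocks of each type is allowed. Two properties matter, which we call *fixed atoms* and *fixed weights* (Definition 2.1). Exact semidefinite reformulations exist for all instances unless a stage without fixed atoms precedes a stage without fixed weights. In that case some instance has no such reformulation of any size (Theorem 4.2).

Second, we identify what the model can express. On a polytope, its recourse functions are exactly the Lipschitz convex semialgebraic functions, and three stages with right-hand side uncertainty produce all of them (Theorem 5.1). With only mean, variance and support information and right-hand side uncertainty, every nonempty compact convex semialgebraic set occurs as a subdifferential of a three-stage recourse function (Theorem 5.2).

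Section 2 states the assumptions and the known results that we use. Section 3 constructs the reformulations, and Section 4 shows that they fail in all remaining cases. Section 5 proves universality. Section 6 gives examples and remarks.

## 2 Structural Assumptions and Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $t_+=\max\{t,0\}$, $f^*$ for the convex conjugate of $f$, and $\sigma_C$ for the support function of $C$. A function is *polyhedral* if it is a maximum of finitely many affine functions.

A set is *semidefinite representable* (SDR) if it is an affine image of the solution set of a linear matrix inequality. A function is SDR if its epigraph is. Linear and second-order cone representations are special cases. A set is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities. A map is semialgebraic if its graph is.

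### 2.2 Structure of the ambiguity sets

As in [9], an *ambiguity set* $\mathcal P\ne\emptyset$ consists of the $\tilde z$-marginals of all distributions of $(\tilde z,\tilde u)$ on a compact set $\Omega$ that satisfy $\mathbb E[E\tilde z+F\tilde u]=g$. We always assume that $\Omega$ is SDR.

We normalize this description. Take $E\tilde z+F\tilde u-g$ as the new auxiliary vector. If it has mean zero, it lies almost surely in the smallest face of its range that contains $0$, so we may restrict it to the span of that face. Without changing $\mathcal P$, we can therefore assume that the constraints are

$$\mathbb P[(\tilde z,\tilde u)\in\Omega]=1,\qquad \mathbb E_{\mathbb P}\tilde u=0,$$

and that $0$ is interior to the $u$-projection of $\Omega$. The dimension of $u$ may be zero. Let $S$ be the $z$-projection of $\Omega$, and put

$$\rho(g)=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\,g(\tilde z),\qquad h(b,\beta)=\max_{(z,u)\in\Omega}\{b^\top z+\beta^\top u\}.$$

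Then $h(b,\beta)\to\infty$ as $|\beta|\to\infty$. For $a\in\mathbb R^J$ and slopes $b=(b_1,\dots,b_J)$, put

$$H_J(a,b)=\rho\Big(\max_{j\le J}\{a_j+b_j^\top z\}\Big).$$

We write $\mathcal P^n$ for the ambiguity set with support $\Omega^n$ and constraints $\mathbb E\tilde u^i=0$, $i\le n$. It describes $n$ random blocks, each with marginal in $\mathcal P$ and with arbitrary dependence between blocks. Componentwise moment information has this form.

**Definition 2.1.**

(a) $\mathcal P$ has *fixed atoms* if there is a finite set $Z\subset S$ such that, for every finite convex function $g$,
$$\rho(g)=\sup\{\mathbb E_{\mathbb P}g:\ \mathbb P\in\mathcal P,\ \mathbb P(Z)=1\}.$$

(b) $\mathcal P$ has *fixed weights* if $H_J(\cdot,b)$ is polyhedral for every $J$ and $b$.

The gradient of $H_J(\cdot,b)$ lists the worst-case probabilities of the $J$ pieces. Lemma 3.3 shows that under (b) finitely many such vectors suffice for each $J$, whatever the slopes are.

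### 2.3 Related theorems

**Lemma 2.1** (Moment duality, cf. [17]). *If $g$ is continuous on $S$, the supremum defining $\rho(g)$ is attained and*

$$\rho(g)=\min_\beta\max_{(z,u)\in\Omega}\{g(z)+\beta^\top u\}.\tag{2.1}$$

*Proof.* The possible values of $\mathbb E(g(\tilde z),\tilde u)$ form the compact set $C=\operatorname{conv}\{(g(z),u):(z,u)\in\Omega\}$. The concave function $u\mapsto\max\{t:(t,u)\in C\}$ equals $\rho(g)$ at the interior point $0$ of its domain, and it has a supergradient $-\beta$ there. ∎

In particular, $H_J(a,b)=\min_\beta\max_j\{a_j+h(b_j,\beta)\}$.

**Lemma 2.2** ([12, Chapter 3]). *SDR sets are preserved by finite intersections, products, affine images and preimages, closures, closed conic hulls and dual cones.*

Hence support functions of SDR sets are SDR, as are subdifferentials of SDR functions. In particular, $h$ and $H_J$ are SDR.

**Lemma 2.3.**

*(a) [15] Some compact convex semialgebraic sets are not SDR.*

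*(b) [4] The copositive cone $\mathcal C_5=\{X\in\mathbb S^5:w^\top Xw\ge0\ \ \forall w\ge0\}$ is not SDR.*

**Lemma 2.4** ([3]). *Sets defined from semialgebraic sets by quantifiers are semialgebraic. A semialgebraic set has finitely many connected components, and it contains a semialgebraic arc if it is infinite. A semialgebraic surjection has a semialgebraic right inverse. A semialgebraic map on an open set is smooth on a dense open semialgebraic subset. A closed semialgebraic set is a finite union of sets $\{p_1\ge0,\dots,p_l\ge0\}$ with polynomials $p_i$.*

**Lemma 2.5** (Resolution of singularities [7]; see also [3, Theorem 3.4.4]). *For every irreducible real algebraic set $Y$, there are a nonsingular real algebraic set $Y'$ and a proper regular map $Y'\to Y$ whose image contains all nonsingular points of $Y$.*

All exchanges of infimum and maximum below use Sion's theorem [16], with a compact set on the maximizing side.

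### 2.4 Assumptions on the problem data

A history $(x_{<k},z_{<k})$ is *feasible* if $x_i\in\mathcal X_i$ and $z_i\in S_i$ for all $i<k$. We assume that $V_k$ is finite at every feasible history. In constructions we use inequalities, free variables and polyhedral costs, all of which reduce to the standard form. The uncertainty is *right-hand side only* if every $A_k$ is constant.

**Lemma 2.6.** *On feasible histories, $V_k$ is semialgebraic. It is convex in $x_{<k}$ for fixed $z_{<k}$, and jointly convex in all other arguments for fixed $x_1$. It is Lipschitz when $x_1$ ranges over a bounded set. The same holds for $W_{k-1}$.*

*Proof.* We use backward induction. Semialgebraicity follows from (2.1) and Lemma 2.4. Partial minimization and suprema of expectations preserve both kinds of convexity. Suprema of expectations also preserve Lipschitz constants. By Hoffman's bound [8], the nonempty sets $\mathcal X_k$ are Lipschitz functions of their right-hand sides in the Hausdorff metric. Hence the minimization preserves Lipschitz continuity. ∎

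**Definition 2.2.** Problem (1.2) has an *exact conic reformulation* if $\{(x_1,t):x_1\in\mathcal X_1,\ t\ge Q(x_1)\}$ is SDR.

This is a weak requirement. Suppose that a semidefinite program in $x_1$ and further variables contains $c_1$ only through the objective term $c_1^\top x_1$, as the program in [9] does. If it has the optimal value of (1.2) for every $c_1$, then the epigraph of $Q$ is the closure of an SDR set, by conjugacy. So Definition 2.2 is satisfied.

## 3 Reformulation as a Conic Optimization Problem

We begin with a rigidity property. The flat pieces of a jointly convex function cannot tilt continuously with a parameter.

**Lemma 3.1.** *Let $f(v,w)$ be finite, convex and semialgebraic on $\mathbb R^p\times\mathbb R^q$. Let $Y(f)$ be the set of all $y$ such that, for some $w$, the function $f(\cdot,w)$ is affine with gradient $y$ on some open ball. Then $Y(f)$ is finite.*

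*Proof.* Suppose not. By Lemma 2.4 there are semialgebraic curves $y(s)$, $v(s)$, $w(s)$ and $r(s)>0$, with $y$ injective, such that $f(\cdot,w(s))$ has gradient $y(s)$ on the ball with center $v(s)$ and radius $r(s)$. Near some parameter value, which we take to be $0$, these curves and $f(v(s),w(s))$ are smooth, and $y'(0)\neq0$.

Put $v=v(0)$. For $|d|<r(0)/2$ and small $s$,

$$f(v+d,w(s))=c(s)+d^\top y(s),$$

where $c(s)=f(v(s),w(s))+(v-v(s))^\top y(s)$ is smooth. Convexity and local Lipschitz continuity give

$$f(v+d,w(s))+f(v-d,w(-s))\ge2f\big(v,\tfrac12(w(s)+w(-s))\big)=2c(0)+o(s).$$

The left side is $2c(0)+2s\,d^\top y'(0)+o(s)$. Since $s$ may have either sign, $d^\top y'(0)=0$ for all small $d$. This is a contradiction. ∎

**Lemma 3.2.** *For a finite set $Z\subset S$, the following are equivalent.*

- *(a) Definition 2.1(a) holds with this $Z$.*
- *(b) If $g,g'$ are polyhedral and $g'\le g$ on $Z$, then $\rho(g')\le\rho(g)$.*
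- *(c) Every worst-case distribution of every finite strictly convex function is supported on $Z$.*

*Moreover, if $\mathcal P$ has fixed atoms, so does $\mathcal P^n$.*

*Proof.* Clearly (a) implies (b). By uniform approximation on $S$, (b) extends to all finite convex functions. Let $g$ be strictly convex, let $y\notin Z$, and let $\ell$ be an affine function supporting $g$ at $y$. For small $\varepsilon>0$, the function $g'=\max\{g,\ell+\varepsilon\}$ equals $g$ on $Z$ and exceeds $g$ near $y$. Since $\rho(g')\le\rho(g)$, no worst-case distribution of $g$ has $y$ in its support. This proves (c). Applying (c) to $g+\varepsilon|z|^2$ and letting $\varepsilon\to0$ gives (a).

For the last statement, let $g$ be a convex function of $n$ blocks plus $\varepsilon|z|^2$. Let $\mathbb P$ be a worst-case distribution with value $t$, and let $\beta_1,\dots,\beta_n$ be optimal in (2.1). Define $g_1(z^1)$ by maximizing $g+\sum_{i>1}\beta_i^\top u^i$ over the other blocks. Then $g_1$ is strictly convex, and $g_1+\beta_1^\top u^1\le t$ on $\Omega$, with equality $\mathbb P$-almost surely. So the first marginal of $\mathbb P$ is a worst-case distribution of $g_1$, and it is supported on $Z$. The same holds for each block. Thus $\mathbb P(Z^n)=1$, and we let $\varepsilon\to0$. ∎

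For a probability vector $p\in\mathbb R^J$, put $\varphi(p,b)=\min_\beta\sum_jp_jh(b_j,\beta)$. This is a finite SDR function of $b$.

**Lemma 3.3.** *If $\mathcal P$ has fixed weights, then for each $J$ there is a finite set $Y_J$ of probability vectors such that*

$$H_J(a,b)=\max_{p\in Y_J}\{p^\top a+\varphi(p,b)\}\quad\text{for all }a,b.\tag{3.1}$$

*Moreover, $\mathcal P^n$ has fixed weights.*

*Proof.* For every probability vector $p$ we have $H_J(a,b)\ge p^\top a+\varphi(p,b)$. The choice $a_j=-h(b_j,\beta)$ gives $H_J(a,b)\le0$. Hence

$$\varphi(p,b)=\inf_a\{H_J(a,b)-p^\top a\}.\tag{3.2}$$

Take $Y_J=Y(H_J)$, which is finite by Lemma 3.1. Its elements are probability vectors, because $\rho$ is monotone and commutes with adding constants. The polyhedral function $H_J(\cdot,b)$ is the maximum of its full-dimensional affine pieces. Their gradients lie in $Y_J$, and their constant terms are given by (3.2). This proves (3.1).

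For $\mathcal P^n$, write $b^i$ for the slopes on block $i$. By (2.1) and the minimax theorem, the corresponding function is $\max_p\{p^\top a+\sum_i\varphi(p,b^i)\}$, with $p$ in the simplex. Each $\varphi(\cdot,b^i)$ is concave and piecewise linear by (3.2). So this maximum is polyhedral in $a$. ∎

**Theorem 3.1.** *Suppose that, for some $k\le T-1$, the sets $\mathcal P_s$ with $s<k$ have fixed atoms and the sets $\mathcal P_t$ with $t>k$ have fixed weights. Then (1.2) has an exact conic reformulation.*

*Proof.* Call a function of the history *simple* if it agrees on feasible histories with

$$\max_{j\le J}\Big\{\tau_j(x_1)+\sum_{i\ge2}a_{ji}^\top x_i+\sum_ib_{ji}(x_1)^\top z_i\Big\},\tag{3.3}$$

where the $\tau_j$ are finite and SDR, the $a_{ji}$ are constant, and the $b_{ji}$ are affine.

*Stages after $k$.* The function $W_T=0$ is simple. If $W_t$ is simple, then $V_t$ is the value of a linear program with constant matrix and constant costs. Wherever this value is finite, it is the maximum of the dual objective over a fixed finite set of dual solutions. Each dual objective is a nonnegative combination of the pieces in (3.3), without their $x_t$-terms, plus a linear function of the right-hand side of $\mathcal X_t$. So $V_t$ is simple. If $V_t$ is simple and $t-1>k$, then $W_{t-1}$ is simple by (3.1). By induction, $V_{k+1}$ is simple.

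*Stage $k$.* For fixed $z_{<k}$ we now have $W_k=H_J(\alpha,b(x_1))$, where each $\alpha_j$ is an SDR function of $x_{\le k}$ and $b$ is affine. Since $H_J$ is SDR and nondecreasing in $\alpha$, the function $W_k(\cdot,z_{<k})$ is SDR on the polyhedron of feasible decisions.

*Stages before $k$.* Let $2\le t\le k$, and suppose that $W_t(\cdot,z_{<t})$ is SDR for every fixed $z_{<t}$. By Lemma 2.6, the epigraph of $V_t(\cdot,z_{<t})$ is closed. It is therefore the closure of a projection of an SDR set, so it is SDR.

Also $V_t$ is convex and Lipschitz in $z_{t-1}\in S_{t-1}$, so it extends to a finite convex function of $z_{t-1}$. If $Z$ is the set of fixed atoms of $\mathcal P_{t-1}$, it follows that

$$W_{t-1}=\sigma_C\big((V_t(x_{<t},z_{<t-1},z))_{z\in Z}\big),$$

where $C$ is the set of probability vectors on $Z$ that belong to $\mathcal P_{t-1}$. A probability vector $p$ lies in $C$ exactly when there are vectors $v_z$ with $\sum_zv_z=0$ and $(p_z,p_zz,v_z)\in\operatorname{cone}(\{1\}\times\Omega_{t-1})$. Thus $\sigma_C$ is SDR and nondecreasing, and $W_{t-1}(\cdot,z_{<t-1})$ is SDR. The induction ends with $Q=W_1$. ∎

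## 4 Problems Without a Conic Reformulation

The converse rests on the following idea. A noise without fixed atoms adds a strictly convex term to the dual of the recourse problem. A later noise without fixed weights adds a strictly concave term. We balance the two curvatures at a vertex of the dual feasible set. Local optimality at a vertex is then a copositivity condition, as in nonconvex quadratic programming [11]. The main difficulty is that the multipliers $\beta$ in (2.1) react to the decisions, so they must first be held in place.

### 4.1 Fixing the multipliers

Put $\mathcal B(g)=\{\beta:g(z)+\beta^\top u\le0\text{ on }\Omega\}$. This set is compact and convex. It is nonempty exactly when $\rho(g)\le0$.

**Lemma 4.1.** *If $\mathcal P$ does not have fixed atoms, there are a polyhedral function $g_0$ with $\rho(g_0)=0$ and a point $\beta^*\in\mathcal B(g_0)$ such that $\psi=h(\cdot,\beta^*)$ is not polyhedral and*

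$$h(b,\beta)\ge\psi(b)\quad\text{for all }b\text{ and all }\beta\in\mathcal B(g_0).\tag{4.1}$$

*Proof.* Let $g$ be any polyhedral function with $\rho(g)=0$. Among the polyhedral functions $g_0\ge g$ with $\mathcal B(g_0)\neq\emptyset$, choose one for which $\mathcal B=\mathcal B(g_0)$ has the least dimension. Then $\rho(g_0)=0$.

Let $M_b$ be the set of minimizers of $h(b,\cdot)$ on $\mathcal B$. We claim that every finite intersection of sets $M_b$ is nonempty and equals $\mathcal B(g')$ for some polyhedral $g'\ge g$. Suppose that this holds for an intersection $M=\mathcal B(g')$, starting with $M=\mathcal B$. Given $b$, let $\kappa=\min_Mh(b,\cdot)$. The set

$$\mathcal B(\max\{g',b^\top z-\kappa\})=\{\beta\in M:h(b,\beta)=\kappa\}$$

is nonempty, so it has the same dimension as $\mathcal B$. Hence the convex function $h(b,\cdot)$ equals $\kappa$ on a relatively open subset of $\mathcal B$, and $\kappa$ is its minimum on $\mathcal B$. The displayed set is therefore $M\cap M_b$, which proves the claim. By compactness, some $\beta^*$ lies in every $M_b$. This gives (4.1).

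It remains to show that $\psi$ is not polyhedral for some choice of $g$. Suppose that it always is. The set $Z=Y(h)\subset S$ is finite by Lemma 3.1, and it does not depend on $g$. We can write $\psi(b)=\max_{y\in Z'}\{b^\top y-q_y\}$ with $Z'\subset Z$. Every polyhedral $g'=\max_j\{a_j+b_j^\top z\}$ then satisfies

$$\max_\Omega\{g'(z)+\beta^{*\top}u\}=\max_j\{a_j+\psi(b_j)\}=\max_{y\in Z'}\{g'(y)-q_y\}.$$

This is at most $0$ for $g'=g$, and hence for every $g'$ with $g'\le g$ on $Z$. For such $g'$ we get $\rho(g')\le0=\rho(g)$. Since $g$ was arbitrary up to a constant, Lemma 3.2(b) holds. So $\mathcal P$ has fixed atoms, a contradiction. ∎

### 4.2 Balancing two curvatures

Let $\mathcal X$ be the set of matrices in $\mathbb S^5$ with entries in $[-1,1]$.

**Lemma 4.2.** *Let $\psi$ and $H$ be finite convex semialgebraic functions, neither of them polyhedral. There are $\delta>0$ and functions of one variable*

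$$\theta(v)=\psi(b_0+vb_1)-\psi(b_0)-\kappa v,\qquad \chi(y)=\gamma H(a_0+ya_1)+\gamma_0+\gamma_1y,$$

*with $\gamma>0$, such that $\chi$ is coercive, $\chi\ge\chi(0)=0$, and the closed conic hull of*

$$\mathcal K=\Big\{X\in\mathcal X:\ \sum_{i=1}^5\theta\big((w-Xw)_i\big)\le\sum_{i=1}^5\chi^*(w_i)\ \ \forall w\in[0,\delta]^5\Big\}$$

*is $\mathcal C_5$.*

*Proof.* By Lemma 2.4, each of $\psi$ and $H$ is smooth on a dense open set with finitely many components. Its Hessian is nonzero somewhere on that set, since otherwise it would be polyhedral. We can therefore choose $\theta$ and $\chi$ smooth near $0$, with value $0$, derivative $0$ and second derivative $1$ at $0$. By moving the base points, we can also arrange that each of them either has a nonzero third derivative at $0$ or is exactly quadratic near $0$. Convexity makes $\chi$ nonnegative and coercive, and

$$\theta(w)-\chi^*(w)=\tfrac16\big(\theta'''(0)+\chi'''(0)\big)w^3+O(w^4).$$

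We may replace $\theta(v)$ by $\theta(-v)$, and $\chi(y)$ by $\tau^{-2}\chi(\tau y)$ for any $\tau\ne0$. Unless both functions are quadratic near $0$, this makes the cubic coefficient negative. In all cases there are $\delta,C>0$ and $c\ge0$ such that $\theta$ is smooth on $[-2\delta,2\delta]$ and

$$\theta(w)-\chi^*(w)\le-cw^3,\qquad|\theta'(w)-w|\le Cc\,w^2\qquad(0\le w\le\delta).\tag{4.2}$$

Here $c=0$ only when both functions are quadratic near $0$.

Let $F_X(w)=\sum_i[\theta((w-Xw)_i)-\chi^*(w_i)]$. If $X\in\mathcal K$ and $w\ge0$, then

$$0\ge\lim_{\varepsilon\downarrow0}\varepsilon^{-2}F_X(\varepsilon w)=-w^\top Xw+\tfrac12|Xw|^2.$$

So $\mathcal K\subset\mathcal C_5$.

Conversely, suppose that $w^\top Xw\ge\mu|w|^2$ for all $w\ge0$, with $\mu>0$. By Taylor's formula and (4.2), there is a constant $C'$ such that, for small $s>0$ and all $w\in[0,\delta]^5$,

$$F_{sX}(w)\le-c\sum_iw_i^3-s\mu|w|^2+C'sc|w|^3+C's^2|w|^2\le0.$$

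So $sX\in\mathcal K$. Such matrices $X$ are dense in $\mathcal C_5$. ∎

### 4.3 The dichotomy

**Theorem 4.1.** *Suppose that $\mathcal P_1$ does not have fixed atoms and $\mathcal P_2$ does not have fixed weights. Then some three-stage problem with ambiguity sets $\mathcal P_1^7$ and $\mathcal P_2^5$ has no exact conic reformulation.*

*Proof.* In this proof, $\Omega$, $h$ and $\rho$ refer to $\mathcal P_1$. Take $g_0$, $\beta^*$ and $\psi$ from Lemma 4.1. Take a function $H=H_J(\cdot,b)$ of $\mathcal P_2$ that is not polyhedral, and apply Lemma 4.2. Worst-case expectations are positively homogeneous and commute with adding constants. So there is a polyhedral function $G$ with

$$\chi(y)=\sup_{\mathbb P\in\mathcal P_2}\mathbb E_{\mathbb P}\,G(y,\tilde z).$$

We construct a problem with $\mathcal X_1=\mathcal X$ and $\{X:Q(X)\le0\}=\mathcal K$. Lemmas 2.2, 2.3(b) and 4.2 then show that $Q$ is not SDR.

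*Step 1: a switch.* The set $\mathcal P_1$ is convex and is not a single point mass. So the largest total variance $\varsigma$ over $\mathcal P_1$ is positive. By Carathéodory's theorem applied to $(z,|z|^2,u)$, it is attained by a distribution with finitely many distinct atoms $\bar z_1,\dots,\bar z_N$, where $N\ge2$. Let $p_j>0$ be its weights, numbered so that $p_1\le\frac12$, and let $\mu$ be its mean.

Put $\hat g(z)=|z-\mu|^2-\varsigma$. Differentiating the variance along mixtures with this distribution gives $\rho(\hat g)=0$. Choose $\hat\beta\in\mathcal B(\hat g)$, and define the affine functions $\ell_j(z)=\hat g(z)-|z-\bar z_j|^2$. Then

$$\ell_j(z)+\hat\beta^\top u\le-|z-\bar z_j|^2\quad\text{on }\Omega.\tag{4.3}$$

Let $\bar u_j$ be the conditional mean of $\tilde u$ given $\tilde z=\bar z_j$. Then $(\bar z_j,\bar u_j)\in\Omega$, $\sum_jp_j\bar u_j=0$ and $\sum_jp_j\ell_j(\bar z_j)=0$. Consequently, for every $M>0$ and every $\beta$,

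$$\sum_jp_je_j(\beta)\ge0,\qquad\text{where }e_j(\beta)=\max_\Omega\{M\ell_j(z)+\beta^\top u\}.\tag{4.4}$$

*Step 2: the problem.* Write $z_1=(z^1,\dots,z^7)$, and define

$$\zeta_i=b_1^\top z^i-\kappa\quad(i\le5),\qquad \xi=(I-X)\zeta,$$

$$\begin{aligned}D&=\sum_{i\le5}g_0(z^i)+M\max_{(j,k)\ne(1,1)}\{\ell_j(z^6)+\ell_k(z^7)\},\\ L&=\sum_{i\le5}\big(b_0^\top z^i-\psi(b_0)\big)+M\{\ell_1(z^6)+\ell_1(z^7)\}.\end{aligned}$$

Here $M=4K/d^2$, where $d$ is the least distance between two atoms $\bar z_j$, and $K>0$ bounds $\delta\|\xi\|_1$ on $\mathcal X\times S_1^7$.

In the second stage one chooses $y\in\mathbb R^5$ and pays $\max\{D,\ L+\delta\sum_i(\xi_i-y_i)_+\}$. In the third stage one pays $\sum_iG(y_i,z_2^i)$. The only product of a decision and a noise is $X\zeta$, so the problem has the form (1.2). Its values are finite, and

$$V_2(X,z_1)=\min_y\Big[\max\Big\{D,\ L+\delta\sum_i(\xi_i-y_i)_+\Big\}+\sum_i\chi(y_i)\Big].$$

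By conjugacy for infimal convolutions,

$$R(\xi):=\min_y\sum_i\big[\delta(\xi_i-y_i)_++\chi(y_i)\big]=\max_{w\in[0,\delta]^5}\Big\{w^\top\xi-\sum_i\chi^*(w_i)\Big\}.$$

We have $0\le R(\xi)\le K$ and $V_2\ge\max\{D,L+R(\xi)\}$.

For multipliers $\beta_1,\dots,\beta_7$, write $U=\sum_i\beta_i^\top u^i$. If $\beta_1,\dots,\beta_5\in\mathcal B(g_0)$, then (4.1) gives

$$\max_{\Omega^5}\Big\{\sum_{i\le5}\big(b_0^\top z^i-\psi(b_0)+\beta_i^\top u^i\big)+R(\xi)\Big\}\ \ge\max_{w\in[0,\delta]^5}F_X(w),\tag{4.5}$$

with equality when all five multipliers equal $\beta^*$. To see this, write $w^\top\xi=(w-Xw)^\top\zeta$ and maximize over each block separately.

*Step 3: $Q(X)\le0$ implies $X\in\mathcal K$.* By (2.1), there are multipliers with $V_2+U\le0$ on $\Omega^7$. Put $E_i=\max_\Omega\{g_0+\beta_i^\top u\}$ for $i\le5$, so that $E_i\ge\rho(g_0)=0$. From $D+U\le0$ we obtain

$$\sum_{i\le5}E_i+e_j(\beta_6)+e_k(\beta_7)\le0\qquad\text{for }(j,k)\ne(1,1).\tag{4.6}$$

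Since $p_1\le\frac12$, some coupling of $p$ with itself gives no mass to $(1,1)$. Averaging (4.6) over this coupling and using (4.4) gives $E_i=0$ for all $i$. Thus $\beta_1,\dots,\beta_5\in\mathcal B(g_0)$.

The average of $e_j(\beta_6)+e_k(\beta_7)$ under the product coupling is nonnegative by (4.4). All its terms other than $(1,1)$ are nonpositive by (4.6). Hence $e_1(\beta_6)+e_1(\beta_7)\ge0$. Now $L+R(\xi)+U\le0$ and (4.5) give $F_X\le0$ on $[0,\delta]^5$. So $X\in\mathcal K$.

*Step 4: $X\in\mathcal K$ implies $Q(X)\le0$.* Take $\beta_1=\dots=\beta_5=\beta^*$ and $\beta_6=\beta_7=M\hat\beta$, and fix a point of $\Omega^7$. Let $d_1$ be the distance from $(z^6,z^7)$ to $(\bar z_1,\bar z_1)$. Let $d_2$ be its distance to the nearest other pair $(\bar z_j,\bar z_k)$. By (4.3) and the equality case of (4.5),

$$L+R(\xi)+U\le-Md_1^2,\qquad D+U\le-Md_2^2.$$

Since $d_1+d_2\ge d$, either $Md_1^2\ge K$ or $Md_2^2\ge K$.

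In the first case take $y=0$. Then $V_2+U\le\max\{0,-Md_1^2+K\}=0$. In the second case take a minimizer $y$ in the definition of $R(\xi)$. Then $\sum_i\chi(y_i)\le K$, so $V_2+U\le\max\{-Md_2^2+K,0\}=0$. Thus $V_2+U\le0$ on $\Omega^7$, and $Q(X)\le0$. ∎

We can now state the main result.

**Theorem 4.2.** *Let $T\ge2$, and let $\mathcal P_1,\dots,\mathcal P_{T-1}$ be ambiguity sets as in Section 2.2. The following are equivalent.*

- *(a) For every $n$, every problem (1.2) with ambiguity sets $\mathcal P_1^n,\dots,\mathcal P_{T-1}^n$ has an exact conic reformulation.*
- *(b) The same holds for $n=7$.*
- *(c) There are no $s<t$ such that $\mathcal P_s$ lacks fixed atoms and $\mathcal P_t$ lacks fixed weights.*

*Proof.* Clearly (a) implies (b).

Suppose that (c) fails at $s<t$. Use the problem of Theorem 4.1, with $\tilde z_s$ and $\tilde z_t$ as its noises and with $x_{s+1}$ and $x_{t+1}$ as its recourse decisions. Let all other stages and blocks have no effect. The recourse function is unchanged, so (b) fails.

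Suppose that (c) holds. Let $k$ be the first index such that $\mathcal P_k$ lacks fixed atoms, or $k=T-1$ if there is none. Then every $\mathcal P_t$ with $t>k$ has fixed weights. By Lemmas 3.2 and 3.3, both properties pass to the sets $\mathcal P_i^n$. Theorem 3.1 gives (a). ∎

In particular, if one type of ambiguity is used in all stages, it admits exact reformulations for every horizon if and only if it does so for three stages.

## 5 Universality of Three-Stage Problems

### 5.1 Encoding a semialgebraic set

The reduction of polynomial equations to squares is standard. We need it with a linear error bound. For a vector $m$, let $m^2$ denote its componentwise square.

**Lemma 5.1.** *Let $\Gamma\subset\mathbb R^d$ be nonempty, compact and semialgebraic. There are an integer $n$, a linear map $\pi:\mathbb R^n\to\mathbb R^d$, an affine map $e$ on $\mathbb R^n\times\mathbb R^n$ and a constant $C$ with the following properties.*

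- *(a) Every point of $\Gamma$ equals $\pi(m)$ for some $m\in[-1,1]^n$ with $e(m,m^2)=0$.*
- *(b) For all $m,q\in[-4,4]^n$,* $\ \operatorname{dist}(\pi(m),\Gamma)\le C\big(\|e(m,q)\|_1+\|q-m^2\|_1\big)$.

*Proof.* Use the last part of Lemma 2.4, and replace each inequality $p_i\ge0$ by $p_i=s_i^2$. This writes $\Gamma$ as a finite union of projections of compact algebraic sets.

Apply Lemma 2.5 to their irreducible components, and then repeatedly to the singular loci, which have smaller dimension. Then $\Gamma$ is a finite union of images of compact nonsingular algebraic sets under regular maps. Replace these sets by the graphs of the maps, and place the graphs in parallel hyperplanes of one space $\mathbb R^p$. Their union $Y$ is a compact algebraic set that projects linearly onto $\Gamma$.

Let $F$ be a vector of generators of the ideal of $Y$. Near each of its points, $Y$ is the zero set of some components of $F$ with independent gradients. By the implicit function theorem and compactness, on every bounded set

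$$\operatorname{dist}(v,Y)\le\text{const}\cdot|F(v)|.\tag{5.1}$$

Since $2ab=(a+b)^2-a^2-b^2$, there is a list of polynomials $m_1(v),\dots,m_n(v)$ with three properties. It starts with the coordinates of $v$. Each later entry is an affine function of earlier entries and their squares. It contains the components of $F$. After rescaling $v$ and the later entries, we may assume that $|m_i|\le1$ on $Y$.

Let $e(m,q)$ consist of the residuals of these affine relations, with $q_i$ in place of $m_i^2$, together with the entries $m_i$ that represent $F$. Let $\pi$ be the projection onto $\Gamma$, applied to the first $p$ entries. Then (a) holds.

For (b), put $v=(m_1,\dots,m_p)$ and $\omega=\|e(m,q)\|_1+\|q-m^2\|_1$. Induction along the list gives $|m_i-m_i(v)|=O(\omega)$, uniformly on the cube. Hence $|F(v)|=O(\omega)$, and (5.1) proves (b). ∎

### 5.2 The class of all recourse functions

Let $\Pi=\{(s,t):s^2\le t\le1\}$. Let $\mathcal S$ be the set of all distributions on $\Pi$. Let $\mathcal M$ be the set of distributions on $[-1,1]^2$ whose mean lies in $\Pi$. Both are ambiguity sets with second-order cone descriptions.

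**Theorem 5.1.** *For a real function $f$ on a polytope $\mathcal X_1$, the following are equivalent.*

- *(a) $f$ is convex, Lipschitz and semialgebraic.*
- *(b) $f$ is the recourse function of a problem (1.2), for some $T$ and some ambiguity sets as in Section 2.2.*
- *(c) $f$ is the recourse function of a three-stage problem with right-hand side uncertainty only and ambiguity sets $\mathcal S^n$ and $\mathcal M^n$, for some $n$.*

*Proof.* Clearly (c) implies (b), and (b) implies (a) by Lemma 2.6.

Assume (a), and write $\bar x=(x,1)$. Let $\Gamma$ be the set of vectors $\gamma$ in a large closed ball such that $\gamma^\top\bar x\le f(x)$ on $\mathcal X_1$. It is compact and semialgebraic. Since $f$ is Lipschitz and convex, $f(x)=\max_{\gamma\in\Gamma}\gamma^\top\bar x$.

Apply Lemma 5.1, and take $M\ge C\max_{\mathcal X_1}|\bar x|$. Write $w=(m_i,q_i)_{i\le n}$. Parts (a) and (b) of the lemma give the two inequalities in

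$$f(x)=\max_{w\in\Pi^n}\Big\{\pi(m)^\top\bar x-M\|e(m,q)\|_1-M\sum_i(q_i-m_i^2)\Big\}.\tag{5.2}$$

Write $z_1=(s_i,t_i)_{i\le n}$. In the second stage one chooses $\nu$ with $\|\nu\|_\infty\le M$. The remaining second-stage variables $(y_0,y)$ are defined by the following identity in $w$:

$$y_0+y^\top w=\pi(m)^\top\bar x+\nu^\top e(m,q)+M\sum_i(2m_is_i-t_i-q_i).$$

Thus $(y_0,y)$ is an affine function of $(x,\nu,z_1)$, and $\|y\|_\infty\le K$ for some constant $K$. The second-stage cost is $y_0$. The third-stage cost is $\|y+Kz_2\|_1-2nK$.

For $|z|\le1$ we have $|y_j+Kz|\le K+y_jz$, with equality at $z=\pm1$. Every $w\in\Pi^n$ is the mean of a distribution on $\{-1,1\}^{2n}$. So the worst-case expected third-stage cost is $\max_{w\in\Pi^n}y^\top w$. Exchanging the minimum over $\nu$ with this maximum gives

$$V_2(x,z_1)=\max_{w\in\Pi^n}\Big\{\pi(m)^\top\bar x-M\|e(m,q)\|_1+M\sum_i(2m_is_i-t_i-q_i)\Big\}.$$

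Finally, $Q(x)=\max_{z_1\in\Pi^n}V_2(x,z_1)$, and $\max_{(s,t)\in\Pi}\{2m_is-t\}=m_i^2$. So $Q=f$ by (5.2). ∎

### 5.3 Mean and variance information

Let $\mathcal V$ be the set of distributions on $[-4,4]$ with mean $0$ and variance at most $1$.

**Theorem 5.2.** *Let $\Gamma\subset\mathbb R^d$ be nonempty, compact, convex and semialgebraic. For some $n$, there is a three-stage problem with $\mathcal X_1=[-1,1]^d$, right-hand side uncertainty only and both ambiguity sets equal to $\mathcal V^{n+1}$, such that*

$$\sigma_\Gamma(x)\le Q(x)\le\sigma_\Gamma(x)+C|x|^2$$

*for some constant $C$. In particular, $\partial Q(0)=\Gamma$, and some problems of this kind have no exact conic reformulation.*

*Proof.* Take $n$, $\pi$ and $e$ from Lemma 5.1. Let $K$ bound $\|e\|_\infty$ and $2\|\pi\|_\infty$ on the cubes in part (b) of that lemma. Put

$$\Delta=\{(m,q):2|m|\le q\le4\}.$$

This is the set of first and second moments of distributions on $\{-2,0,2\}$.

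Let $P$ be the polytope of all $(\lambda,(m_i,q_i)_{i=0}^n)$ with $(m_i,q_i)\in\Delta$, $q_0=2$ and

$$\|e(m,q-\mathbf 1)\|_\infty\le K(1-m_0),\quad\|\lambda-2\pi(m)\|_\infty\le K(1-m_0),\quad\|\lambda\|_\infty\le K(1+m_0).$$

The maps $e$ and $\pi$ act on the indices $1,\dots,n$. All sums below run over $0,\dots,n$.

In the second stage one chooses $a,b\in\mathbb R^{n+1}$ and pays $\max_P\{\lambda^\top x+\sum_i(a_im_i+b_iq_i)\}$. In the third stage one pays

$$\sum_i\ \max_{k\in\{-2,0,2\}}\big\{2k(z_{1i}+z_{2i})-a_ik-(1+b_i)k^2-2\big\}.$$

Fix any point of $P$ and average over $k$ with its moments. The terms in $a$ and $b$ cancel, which shows that $V_2$ is finite.

*Upper bound.* Under any admissible distribution of $\tilde z_2$, a maximizing $\tilde k_i$ has moments $(m_i,q_i)\in\Delta$. By the Cauchy–Schwarz inequality,

$$\mathbb E[\tilde k_i\tilde z_{2i}]\le s_i:=\sqrt{q_i-m_i^2},$$

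and $s_i$ is concave on $\Delta$. Exchanging the infimum over $(a,b)$ with the maximum over $P\times\Delta^{n+1}$ forces the two copies of $(m_i,q_i)$ to agree. Completing squares, we get

$$V_2(x,z_1)\le\sum_i(z_{1i}^2-1)+\max_P\Big\{\lambda^\top x-\sum_i(z_{1i}-m_i)^2-\sum_i(s_i-1)^2\Big\}.\tag{5.3}$$

Put $\omega=\sum_i|s_i^2-1|\le3\sum_i|s_i-1|$. Note that $|m_0|\le1$ and $s_0^2-1=1-m_0^2$. If $m_0\ge0$, then $1-m_0\le\omega$, and Lemma 5.1(b) gives $\operatorname{dist}(\lambda,2\Gamma)=O(\omega)$. If $m_0<0$, then $1+m_0\le\omega$ and $|\lambda|=O(\omega)$. In both cases, for a constant $C_1$,

$$\lambda^\top x\le(1+z_{10})\sigma_\Gamma(x)+C_1|x|\big(\omega+|z_{10}-m_0|\big).$$

The squares in (5.3) absorb the last term up to $C|x|^2$. Hence

$$V_2(x,z_1)\le\sum_i(z_{1i}^2-1)+(1+z_{10})\sigma_\Gamma(x)+C|x|^2.$$

Taking expectations proves the upper bound.

*Lower bound.* Consider a point of $P$ with $q_i=1+m_i^2$ for all $i$, and let $z_{1i}=m_i$. Choose $\tilde k_i\in\{-2,0,2\}$ with moments $(m_i,q_i)$, and put $\tilde z_{2i}=\tilde k_i-m_i$. This distribution is admissible. For every $a$ and $b$ it gives a total cost of at least $\lambda^\top x+\sum_i(q_i-2)$. Thus

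$$V_2(x,z_1)\ge\lambda^\top x+\sum_i(z_{1i}^2-1).\tag{5.4}$$

Let $\gamma\in\Gamma$ attain $\sigma_\Gamma(x)$, and take the corresponding $m$ from Lemma 5.1(a). With probability $\frac12$, let $\tilde z_1=(1,m)$ and $\lambda=2\gamma$. With probability $\frac12$, let $\tilde z_1=(-1,m')$ and $\lambda=0$, where

$$m_i'=-m_i\pm\sqrt{2-2m_i^2}$$

with fair signs. Since $|m_i'|\le\sqrt3$, all these outcomes give points of $P$ to which (5.4) applies. Each $\tilde z_{1i}$ has mean $0$ and second moment $1$. Therefore $Q(x)\ge\gamma^\top x=\sigma_\Gamma(x)$.

The two bounds give $\partial Q(0)=\Gamma$. The last statement follows from Lemmas 2.2 and 2.3(a). ∎

## 6 Examples and Discussions

### 6.1 Some standard ambiguity sets

| Information | Fixed atoms | Fixed weights |
|---|---|---|
| Polyhedral $\Omega$, such as mean and absolute deviation on a box | yes | yes |
| Polytope support, mean in a compact SDR set | yes | not always |
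| Support only, not a polytope | no | yes |
| Mean and nondegenerate variance bound on an interval | no | no |

Table 6.1: The two properties for standard ambiguity sets

In the first two rows, mass can be spread to the vertices without changing the constrained expectations. In the first row $h$ is polyhedral. In the third row, $H_J(a,b)=\max_j\{a_j+\sigma_S(b_j)\}$, and fixed atoms would force $S=\operatorname{conv}Z$. The set $\mathcal M$ belongs to the second row. It lacks fixed weights, because the proof of Theorem 5.1 obtains $\sigma_\Pi$ from it near the origin.

For the last row, take mean $0$, support $[-\alpha,\alpha']$ and variance at most $\sigma^2$. Nondegenerate means $0<\sigma^2<\alpha\alpha'$. As in Scarf's problem [14],

$$\mathbb E|\tilde z-a|\le\sqrt{\sigma^2+a^2},$$

with equality only for the distribution with atoms $a\pm\sqrt{\sigma^2+a^2}$. These atoms are $t$ and $-\sigma^2/t$ when $2a=t-\sigma^2/t$. They lie in the support for all $t\in(\sigma^2/\alpha,\alpha')$. So the worst-case value is not polyhedral in $a$, and no finite set contains the worst-case atoms.

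### 6.2 Comparisons and discussions

The steel purchasing example of [9] lies on the boundary between the two cases. Its four variance bounds are $4$, $1$, $4$ and $2.25$. Each equals the largest variance that the mean and support allow, so its ambiguity sets belong to the first row of Table 6.1. If one bound in each stage is lowered to any smaller positive value, both sets lose both properties. By Theorem 4.2, some three-stage problem with seven blocks of these types then has no exact conic reformulation.

The order of the stages is essential. With $\mathcal M^n$ followed by $\mathcal S^n$, every problem is exactly conic by Theorem 3.1. In the opposite order, every Lipschitz convex semialgebraic function on a polytope occurs by Theorem 5.1. That theorem also shows that further stages and larger semidefinite cones produce no new recourse functions on polytopes.

The reformulations of Theorem 3.1 need not have polynomial size, and Theorem 4.1 does not exclude good approximations, such as those obtained from decision rules. We have not determined whether fewer than seven blocks suffice in Theorem 4.2. In particular, the case of one scalar mean–variance noise per stage remains open.
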